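\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\im}{im}

\title{Order-Independent Gossip Conserves Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a gossip algorithm, neighboring agents update their states one pair at a time. The usual way to make the consensus value independent of the order of the updates is to conserve a sum of local masses. We prove that, near consensus, there is no other way. The result allows smooth nonlinear rules, vector-valued estimates, and private memory of any finite dimension. For three or more agents, it holds exactly when the communication graph is $2$-connected and is not a cycle. On cycles of length at least four, the sum is replaced by an ordered product in a Lie group. We deduce a characterization of the functions that such algorithms compute. For algorithms without memory, we obtain a nonlinear holonomy criterion, and we show that over any connected graph other than a path, a manifold admits order-independent gossip if and only if it has an affine structure.
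\end{abstract}

\section{Introduction}

Gossip algorithms let a network compute a common value through pairwise exchanges~\cite{boyd}. Since the agents do not control the order of the exchanges, the value should not depend on it. The classical algorithms all achieve this by one device. Pairwise averaging conserves the sum of the states. Push-sum~\cite{kempe,benezit} conserves a sum of values and a sum of weights. Pairwise equalizing~\cite{lu} conserves a sum of gradients. In each case the agents pass a ``mass'' to one another, and its total determines the limit.

Chen, Belabbas and Liu~\cite{CBL} started instead from the update rules. They let each pair of agents take arbitrary weighted averages of their scalar states, and proved that the limit is independent of the order exactly when certain ratios of weights multiply to one around every cycle. They called such rules \emph{holonomic}. Holonomic rules conserve a weighted sum of the states. Thus, within this linear class, conservation of mass is forced.

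A designer, however, is free to use nonlinear rules and auxiliary variables, and push-sum shows that this freedom matters: it is order-independent even when its weights are not holonomic. Four questions follow. (1) Must \emph{every} order-independent gossip algorithm conserve a mass? (2) How does the answer depend on the graph? (3) Which functions can such algorithms compute? (4) What becomes of holonomy for nonlinear rules, or for states on a manifold?

We answer these questions for smooth algorithms in a neighborhood of consensus. If the graph is $2$-connected and is not a cycle, then every order-independent algorithm has mass functions $\psi_i(\theta,s_i)$. They depend on the state $s_i$ of one agent and on a trial value $\theta$, their sum is conserved for each $\theta$, and the limit is the root of
\begin{equation}\label{eq:root}
\sum_{i=1}^n\psi_i(\theta,s_i)=0 .
\end{equation}
The number of equations is the dimension of the consensus value, however large the private memory. On every other connected graph with at least three nodes, the statement fails. The main step of the proof shows that certain mixed second derivatives of the limit, which measure how the memories of two agents interact, satisfy a closed system of differential inequalities. The system can be integrated all the way to consensus because the network can reach consensus without any one given edge.

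The closest earlier results are those of~\cite{CBL} and the related papers~\cite{BC,BBB,BB}, which treat three-agent updates and vector-valued states. All of them concern products of stochastic matrices. Nonlinear protocols that preserve a prescribed function are studied in~\cite{bauso,cortes,lu}. The limit of an order-independent algorithm is trivially a preserved function; our point is that it must have the additive form~\eqref{eq:root}. For agents with finitely many states, computability has been studied in~\cite{angluin,HOT}, in different models and by combinatorial methods.

Part of our argument has classical roots. Separability of functions, its differential description, and the principle that overlapping separable sets force additivity go back to Leontief~\cite{leontief} and Gorman~\cite{gorman}; separability of level sets is studied in~\cite{BDS}. That overlapping factorizations produce a group is the theorem of Acz\'el, Belousov and Hossz\'u~\cite{ABH}, extended to graphs of factorizations by Zaslavsky~\cite{zaslavsky}. Proposition~\ref{prop:group} below is a local, smooth version of these facts. They cannot be applied to gossip with memory until the factorizations are known to exist, which is the content of Proposition~\ref{prop:sep}.

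Section~\ref{sec:main} introduces the model and states the theorems. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} concludes.

\medskip
\noindent{\bf Notations and conventions.}
Throughout, $G=(V,E)$ is a simple connected graph with $V=\{1,\dots,n\}$ and $n\ge3$. It is \emph{$2$-connected} if it has no cut node; in that case it also remains connected after the deletion of any edge. An infinite sequence of edges is \emph{spanning} if the edges that occur infinitely often connect all of $V$. This is equivalent to the definition in~\cite{CBL}.

Smooth means $C^\infty$. We write $dF$ and $d^2F$ for the first and second derivatives of a map between Euclidean spaces. A tangent vector to a product indexed by $V$ is \emph{supported on} $I\subseteq V$ if its other blocks vanish. Maps and vector fields on some of the factors are extended to the product by letting them act trivially on the others. A \emph{frame} is a family of vector fields forming a basis at each point. In local arguments, neighborhoods are shrunk finitely many times without mention.

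\section{Main Results}\label{sec:main}

\subsection{Local rules and conservation laws}

The state of agent $i$ is
$$s_i=(x_i,y_i,z_i)\in S_i:=O\times\R^{k_i}\times Z_i,$$
where $O\subseteq\R^d$ is open and $Z_i\subseteq\R^{l_i}$ is open and connected. The \emph{estimate} $x_i$ is the variable on which the agents seek agreement. The \emph{buffer} $y_i$ holds quantities that vanish at consensus, such as the surplus variables of~\cite{cai}. The \emph{memory} $z_i$ is unconstrained. The dimensions $k_i,l_i\ge0$ are arbitrary and may depend on the graph.

A set of agents is \emph{at rest with value $\theta$} if all their estimates equal $\theta$ and all their buffers are zero. For an edge $e=\{i,j\}$, let $\cR_e\subseteq S_i\times S_j$ be the set of pairs at rest. Let $\cR\subseteq\prod_iS_i$ be the set of \emph{rest states} of the whole network.

\begin{Definition}[Gossip algorithm]\label{def:alg}
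A {\bf gossip algorithm} over $G$ assigns to each edge $e=\{i,j\}$ a smooth {\bf local rule} $T_e$, from a neighborhood of $\cR_e$ to $S_i\times S_j$, with the following properties.
\begin{enumerate}
\item[(A1)] A pair at rest with value $\theta$ remains at rest with value $\theta$. Its memory may change.
\item[(A2)] Near $\cR_e$, the iterates of $T_e$ are defined and converge pointwise to a smooth map $\Pi_e$ with values in $\cR_e$. This map has constant rank, and its fibers are transverse to $\cR_e$.
\item[(A3)] Let $m_e(s_i,s_j)$ be the value of the pair $\Pi_e(s_i,s_j)$. Then $\partial_{x_i}m_e$ and $\partial_{x_j}m_e$ are invertible on $\cR_e$.
\end{enumerate}
\end{Definition}

Informally, two agents who keep gossiping come to agree, and both influence the outcome. If $T_e$ fixes $\cR_e$ pointwise, then $\Pi_e$ is a retraction onto $\cR_e$, so the rank and transversality conditions hold automatically. The definition imposes no relation between the rules of different edges.

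A sequence of edges $e_1e_2\cdots$ generates the trajectory $s(t)=T_{e_t}(s(t-1))$.

\begin{Definition}[Order independence]\label{def:oi}
An algorithm {\bf computes} $F$ if $F$ is a smooth $\R^d$-valued map on an open neighborhood $U$ of $\cR$ and, for every $s(0)\in U$ and every spanning sequence, the trajectory is defined for all $t$ and $x_i(t)\to F(s(0))$ for all $i$. It is {\bf order-independent} if it computes some $F$.
\end{Definition}

For converse statements we need convergence without order independence. An algorithm is \emph{stable} if each rest state $s^*$ belongs to a compact set $\cK$ of rest states of the same value with the following property. Given any neighborhood of $\cK$, all trajectories that start close enough to $s^*$ and follow a spanning sequence stay in that neighborhood for all time, their buffers tend to zero, and their estimates tend to a common limit.

\begin{Definition}[Conservation law]\label{def:law}
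Let $\Delta_i\subseteq O\times S_i$ be the set of points $(\theta,(\theta,0,z_i))$. A {\bf conservation law} is a family of smooth maps $\psi_i(\theta,s_i)\in\R^d$, defined near $\Delta_i$, such that:
\begin{enumerate}
\item[(C1)] $\psi_i=0$ on $\Delta_i$;
\item[(C2)] $\sum_i\partial_\theta\psi_i(\theta,s_i)$ is invertible whenever $s$ is a rest state with value $\theta$;
\item[(C3)] for each edge $e=\{i,j\}$, the rule $T_e$ leaves $\psi_i(\theta,s_i)+\psi_j(\theta,s_j)$ unchanged, for all $(\theta,s_i,s_j)$ near the set where the pair is at rest with value $\theta$.
\end{enumerate}
\end{Definition}

\begin{Remark}\normalfont
The following algorithms satisfy Definition~\ref{def:alg}. In the weighted gossip of~\cite{CBL}, agent $i$ gives weight $a_{ij}\in(0,1)$ to agent $j$, so $m_e=(a_{ji}x_i+a_{ij}x_j)/(a_{ij}+a_{ji})$. In the holonomic case, $\psi_i=p_i(x_i-\theta)$ for suitable $p_i>0$. In two-way push-sum, $z_i>0$, and the vectors $(z_i,z_j)$ and $(z_ix_i,z_jx_j)$ are multiplied by the same positive column-stochastic matrix. Here $\psi_i=z_i(x_i-\theta)$. In pairwise equalizing~\cite{lu} with smooth costs satisfying $f_i''>0$, one has $\psi_i=f_i'(x_i)-f_i'(\theta)$.
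\end{Remark}

\subsection{Statement of the main results}

The results fall into three groups, concerning conservation, computability, and algorithms without memory.

\subsubsection{Necessity of conservation}

\begin{Theorem}\label{th:main}
Let $G$ be $2$-connected and not a cycle. If a gossip algorithm over $G$ computes $F$, then it has a conservation law, and near every rest state $F(s)$ is the locally unique root $\theta$ of~\eqref{eq:root}. Conversely, over any connected graph, a stable algorithm with a conservation law computes the root of~\eqref{eq:root}.
\end{Theorem}

The hypothesis on the graph is exactly what is needed.

\begin{Theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] Let $G$ be the cycle $1,2,\dots,n,1$ with $n\ge4$, and let an algorithm over $G$ compute $F$. Near every rest state, there are $d$-dimensional Lie groups $\cG_\theta$ and maps $\psi_i(\theta,s_i)\in\cG_\theta$, smooth in exponential coordinates and with $\partial_{x_i}\psi_i$ invertible, such that $F(s)$ is the locally unique root $\theta$ of
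\begin{equation}\label{eq:product}
\psi_1(\theta,s_1)\,\psi_2(\theta,s_2)\cdots\psi_n(\theta,s_n)=1 .
\end{equation}
\item[(b)] If $G$ is a cycle or has a cut node, then some stable, order-independent algorithm over $G$ has no conservation law.
\end{enumerate}
\end{Theorem}

On a cycle, therefore, the agents converge to the value at which a group-valued holonomy around the network is trivial.

\subsubsection{The functions computed by gossip}

Suppose that agent $i$ holds a data vector $\xi_i$. A smooth map $g(\xi_1,\dots,\xi_n)$, defined near $0$, is \emph{$d$-computable over $G$} if, near $0$,
$$g(\xi)=o\big(F(\iota_1(\xi_1),\dots,\iota_n(\xi_n))\big).$$
Here $F$ is computed by an algorithm over $G$ with estimates in $\R^d$, the encoders $\iota_i$ and the decoder $o$ are smooth, and $(\iota_1(0),\dots,\iota_n(0))$ is a rest state.

\begin{Theorem}\label{th:compute}
Let $G$ be $2$-connected and not a cycle. Then $g$ is $d$-computable over $G$ if and only if $g=o\circ\hat\theta$ near $0$, where $o$ is smooth and $\hat\theta(\xi)\in\R^d$ is a smooth solution of
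\begin{equation}\label{eq:Z}
\sum_{i=1}^nh_i(\theta,\xi_i)=0
\end{equation}
for some smooth $\R^d$-valued maps $h_i$ with $\sum_i\partial_\theta h_i(\hat\theta(0),0)$ invertible. The ``if'' part holds over every connected graph.
\end{Theorem}

In statistical terms, gossip computes the functions of Z-estimators and nothing else. This gives lower bounds that no amount of private memory can overcome.

\begin{Corollary}\label{cor:rank}
Let $G$ be $2$-connected and not a cycle, and let $g$ be real-valued and $d$-computable over $G$. For every $I\subset V$, the matrix $\partial^2g/\partial\xi_I\partial\xi_{V\setminus I}$ has rank at most $2d$ near $0$. In particular, the symmetric function $\sum_{i<j}\exp(\xi_i\xi_j)$ of scalar data requires $d\ge\frac12\lfloor n/2\rfloor$.
\end{Corollary}

\subsubsection{Memoryless algorithms and holonomy}

An algorithm is \emph{memoryless} if $s_i=x_i$ for all $i$. In this case order independence can be tested directly on the rules. For each orientation $ij$ of an edge $e$, define
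$$r_{ij}(a,b):=(\partial_{x_i}m_e)^{-1}\partial_{x_j}m_e\quad\text{evaluated at }x_i=a,\ x_j=b .$$

\begin{Definition}[Holonomic rules]
A memoryless algorithm is {\bf holonomic} if each $\theta\in O$ has a neighborhood $O'$ such that:
\begin{enumerate}
\item[(H1)] for every closed walk $i_0,\dots,i_k=i_0$ and all labels $a_0,\dots,a_k=a_0$ in $O'$,
$$r_{i_0i_1}(a_0,a_1)\,r_{i_1i_2}(a_1,a_2)\cdots r_{i_{k-1}i_k}(a_{k-1},a_k)=\Id;$$
\item[(H2)] for each oriented edge and each $a\in O'$, the form $r_{ij}(a,b)\,db$ is closed on $O'$;
\item[(H3)] $\sum_iq_i$ is invertible, where $q_i$ is the product of the matrices $r_{jk}(\theta,\theta)$ along a walk from $1$ to $i$.
\end{enumerate}
\end{Definition}

For weighted gossip, $r_{ij}=a_{ij}/a_{ji}$. Then (H2) and (H3) are automatic, and (H1) is the condition of~\cite{CBL}. For nonlinear rules, (H1) is a constraint even on a tree, because a walk may revisit a node with a different label.

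\begin{Theorem}\label{th:memoryless}
Suppose that $G$ is not a path. For a stable memoryless algorithm over $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] It is order-independent.
\item[(ii)] It is holonomic.
\item[(iii)] Near each point of $O$ there are charts $\phi_1,\dots,\phi_n$, with $\Phi:=\sum_i\phi_i$ also a chart, such that each $T_{\{i,j\}}$ conserves $\phi_i(x_i)+\phi_j(x_j)$.
\end{enumerate}
The limit is then $F=\Phi^{-1}(\sum_i\phi_i(x_i))$. If $G$ is the path $1,\dots,n$, the limit of an order-independent memoryless algorithm is locally $\Phi^{-1}(\phi_1(x_1)\cdots\phi_n(x_n))$, where the $\phi_i$ and their pointwise product $\Phi$ are local diffeomorphisms into a Lie group. Every Lie group occurs.
\end{Theorem}

For memoryless algorithms, Definitions~\ref{def:alg} and~\ref{def:oi} make sense with $O$ replaced by a manifold $M$ and with $F$ taking values in $M$. Consensus on manifolds is studied, for instance, in~\cite{sarlette,tron}. An \emph{affine structure} is an atlas whose transition maps are locally affine.

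\begin{Theorem}\label{th:manifold}
Suppose that $G$ is not a path. A connected manifold $M$ of positive dimension admits an order-independent memoryless algorithm over $G$ if and only if it admits an affine structure. In particular, there is no such algorithm on a compact manifold with finite fundamental group, such as $SO(3)$ or the sphere $S^d$ with $d\ge2$.
\end{Theorem}

The obstruction applies even though the agents may be required to start arbitrarily close to one another.

\section{Analysis and Proofs of Theorems}\label{sec:proofs}

\subsection{Invariance and first derivatives}

In this subsection and the next, we fix an algorithm that computes $F$, and work near $\cR$. Put $P_i:=\partial_{x_i}F$. For $I\subseteq V$, let $K_I(s)$ be the space of vectors in $\ker dF_s$ that are supported on $I$.

\begin{Lemma}\label{lem:inv}
At a rest state with value $\theta$, we have $F=\theta$. Near $\cR$, we have $F\circ T_e=F\circ\Pi_e=F$ for every edge $e=\{i,j\}$, and the matrices $P_i$ and $P_i+P_j$ are invertible.
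\end{Lemma}

\begin{proof}
The first claim follows from (A1). Prefixing $k$ copies of $e$ to a spanning sequence shows that $F(T_e^ks)=F(s)$ whenever $s$ and $T_e^ks$ lie in $U$. For $s$ near $\cR$, both $T_es$ and $\Pi_es$ lie in $U$, and hence so does $T_e^ks$ for large $k$. Taking $k=1$ and $k\to\infty$ gives the invariance.

Let $s\in\cR$, $B_i:=\partial_{x_i}m_e$ and $B_j:=\partial_{x_j}m_e$. By (A1), $B_i+B_j=\Id$. The derivatives of $F$ in the memory variables vanish on $\cR$, and $\Pi_e$ takes values in $\cR_e$. Differentiating $F=F\circ\Pi_e$ therefore gives
$$P_i(s)=\Lambda B_i,\qquad P_j(s)=\Lambda B_j,\qquad\Lambda:=(P_i+P_j)(\Pi_es).$$
By (A3) and connectivity, all the $P_i(s)$ have the same image. Since their sum is $\Id$, they are invertible. So is $(P_i+P_j)(s)=\Lambda=P_i(s)B_i^{-1}$.
\end{proof}

Let $D_e:=\ker d\Pi_e$, regarded as a space of vectors supported on $e=\{i,j\}$. By (A2), it is a smooth distribution, and it depends only on $(s_i,s_j)$. For $\zeta\in\R^{l_i}$, define the vector supported on $\{i\}$
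$$\kappa_i(s)\zeta:=\big(-P_i^{-1}\partial_{z_i}F\,\zeta,\ 0,\ \zeta\big)\in K_{\{i\}}(s).$$
It changes the memory of agent $i$ and compensates by changing its estimate.

\begin{Lemma}\label{lem:kernel}
Near $\cR$, the following hold for every edge $e=\{i,j\}$.
\begin{enumerate}
\item[(a)] $K_e=D_e+\im\kappa_i+\im\kappa_j$.
\item[(b)] $d^2F(v,w)=0$ if $v\in D_e$ and $w$ is supported on $V\setminus e$.
\item[(c)] If $(I,E')$ is a connected subgraph of $G$ with $|I|\ge2$, then $K_I=\sum_{e'\in E'}K_{e'}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $F=F\circ\Pi_e$, the right-hand side of (a) is contained in $K_e$. Let $v\in K_e$ at a rest state. By transversality, $v$ is the sum of a vector in $D_e$, a change of $(z_i,z_j)$, and a change of both estimates by the same vector $a$. The first two terms lie in $\ker dF$, so $(P_i+P_j)a=0$ and $a=0$. As $\kappa_i\zeta=(0,0,\zeta)$ on $\cR$, this proves (a) on $\cR$. It holds nearby because surjectivity of a map of vector bundles is an open condition.

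For (b), extend $v$ to a section $Y(s_i,s_j)$ of $D_e$, and differentiate the identity $dF(Y)=0$ along $w$.

For (c), take a spanning tree of the subgraph and a leaf $i'$ with neighbor $j'$. Since $P_{j'}$ is invertible, the $i'$th block of any vector in $K_I$ can be cancelled by a vector in $K_{\{i',j'\}}$. Remove the leaf and repeat until one edge is left.
\end{proof}

\subsection{Separation of nodes and edges}

We say that $F$ \emph{separates} a set $I\subset V$ on an open set of states if, on that set,
\begin{equation}\label{eq:sep}
d^2F(v,w)=0\quad\text{for all }v\in K_I,\ w\in K_{V\setminus I}.
\end{equation}
The following is the central step of the paper.

\begin{Proposition}\label{prop:sep}
If $G$ is $2$-connected, then near each rest state $s^*$ the map $F$ separates every node and every edge.
\end{Proposition}

\begin{proof}
For $i\ne k$, define the bilinear map
$$\Omega_{ik}(s)(\zeta,\zeta'):=d^2F_s\big(\kappa_i(s)\zeta,\kappa_k(s)\zeta'\big),$$
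and let $|\Omega|:=\max_{i\ne k}|\Omega_{ik}|$. On $\cR$, the value of $F$ does not depend on the memory, so $\Omega=0$ there. We show that $\Omega=0$ on a neighborhood of $s^*$. For each edge $e$, fix near $s^*$ a smooth basis of $D_e$ depending only on the two states in $e$, and call its members the \emph{basic fields} of $e$. All constants below are uniform near $s^*$.

\smallskip
\noindent\emph{Step 1. If $Y$ is a basic field of an edge $e\ne\{i,k\}$, then $|Y\Omega_{ik}|\le C|\Omega|$.}
By symmetry, assume $k\notin e$. Let $\varphi_t$ be the flow of $Y$, and put $s'=\varphi_t(s)$. The flow preserves $F$, and it neither depends on nor changes the states outside $e$. Hence $\kappa_l(s')=\kappa_l(s)$ for $l\notin e$. Differentiating $F\circ\varphi_t=F$ twice gives
$$\Omega_{ik}(s)(\zeta,\zeta')=d^2F_{s'}\big(d\varphi_t\,\kappa_i(s)\zeta,\ \kappa_k(s')\zeta'\big).$$
Consequently,
\begin{equation}\label{eq:diff}
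\big(\Omega_{ik}(s)-\Omega_{ik}(s')\big)(\zeta,\zeta')=d^2F_{s'}\big(v,\kappa_k(s')\zeta'\big),
\end{equation}
where $v:=d\varphi_t\,\kappa_i(s)\zeta-\kappa_i(s')\zeta$. If $i\notin e$, then $v=0$. If $e=\{i,j\}$, then $v\in K_e(s')$ and $|v|=O(|t||\zeta|)$. By Lemma~\ref{lem:kernel}(a), we can write $v=v_D+\kappa_i\zeta_1+\kappa_j\zeta_2$ with $v_D\in D_e$ and $|\zeta_1|,|\zeta_2|=O(|t||\zeta|)$. By Lemma~\ref{lem:kernel}(b), the right-hand side of~\eqref{eq:diff} equals $\Omega_{ik}(s')(\zeta_1,\zeta')+\Omega_{jk}(s')(\zeta_2,\zeta')$. Divide by $t$ and let $t\to0$.

\smallskip
\noindent\emph{Step 2. A flow toward $\cR$ that avoids $\{i,k\}$.}
Consider the linear map
$$\nu(s):=(x_1-x_n,\dots,x_{n-1}-x_n,y_1,\dots,y_n),$$
whose zero set is $\cR$. The edges other than $\{i,k\}$ connect $V$. Since $dF$ maps $\ker\nu$ onto $\R^d$ at $s^*$, the tangent space there is $K_V+\ker\nu$. By Lemma~\ref{lem:kernel}(a,c), it therefore equals $\sum_{e\ne\{i,k\}}D_e+\ker\nu$. Thus, as $Y_\alpha$ runs over the basic fields of these edges, the vectors $\nu(Y_\alpha)$ span the range of $\nu$ at $s^*$, and hence nearby. A smooth right inverse yields a vector field
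$$X_{ik}=\sum_\alpha c_\alpha Y_\alpha\quad\text{with}\quad\nu(X_{ik}(s))=-\nu(s),\qquad c_\alpha(s)=O(|\nu(s)|).$$
By Step~1, there is a constant $C_1>0$ such that, for all $i\neq k$,
\begin{equation}\label{eq:bounds}
|X_{ik}|\le C_1|\nu|,\qquad|X_{ik}\Omega_{ik}|\le C_1|\nu|\,|\Omega| .
\end{equation}

\noindent\emph{Step 3. $\Omega$ vanishes.}
For small $\delta\in(0,1)$, consider the compact neighborhood
$$\cN:=\{s:\ |s-s^*|+C_1|\nu(s)|\le\delta\}$$
of $s^*$, and let $\mu$ be the maximum of $|\Omega|$ on $\cN$. Along an integral curve of $X_{ik}$, the vector $\nu$ is multiplied by $e^{-t}$. By the first bound in~\eqref{eq:bounds}, a curve starting at $s\in\cN$ stays in $\cN$ and converges to a point of $\cR$, where $\Omega_{ik}=0$. The second bound then gives
$$|\Omega_{ik}(s)|\le\int_0^\infty C_1|\nu(s)|e^{-t}\mu\,dt\le\delta\mu .$$
Maximizing over $s$, $i$ and $k$, we get $\mu\le\delta\mu$. Hence $\mu=0$.

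\smallskip
\noindent\emph{Step 4. Separation.}
Let $v\in K_{\{i\}}$ and $k\ne i$. The node $i$ has a neighbor $j\ne k$, and $v\in K_{\{i,j\}}$. Lemma~\ref{lem:kernel}(a,b) and Step~3 give $d^2F(v,\im\kappa_k)=0$. Also $d^2F(v,D_e)=0$ whenever $i\notin e$. Since $G-i$ is connected, these spaces $\im\kappa_k$ and $D_e$ span $K_{V\setminus\{i\}}$, so $F$ separates $\{i\}$. Finally, for an edge $e=\{i,j\}$ we have $K_e=D_e+K_{\{i\}}+K_{\{j\}}$, and each summand pairs to zero with $K_{V\setminus e}$.
\end{proof}

Separation is used in the following form.

\begin{Lemma}\label{lem:factor}
Let $F$ be a smooth map with all $P_i$ invertible that separates a proper subset $I\subset V$, and let $i\in I$. Then $P_i^{-1}\partial_{s_I}F$ is locally a smooth function of $(s_I,F(s))$.
\end{Lemma}

\begin{proof}
Let $v$ be a constant vector supported on $I$. Regard $c(s):=P_i^{-1}dF(v)$ as a change of $x_i$, so that $v-c\in K_I$. Differentiating $dF(v-c)=0$ along $w\in K_{V\setminus I}$ gives $P_i\,dc(w)=d^2F(v-c,w)=0$. Thus $c$ is locally constant on the fibers of the submersion $(s_I,F)$, whose tangent spaces are the $K_{V\setminus I}$.
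\end{proof}

\subsection{Lie algebras carried by the edges}

We use two theorems of Lie (see~\cite{olver}). Every finite-dimensional real Lie algebra is the Lie algebra of a Lie group. Two frames with the same constant structure coefficients are related by a local diffeomorphism taking one prescribed point to another.

\begin{Proposition}\label{prop:group}
Let $N\in\{n,n+1\}$ with $N\ge4$. Let $L$ be the level set through $x^*\in(\R^d)^N$ of a smooth $\R^d$-valued map $\Psi$ whose $N$ partial derivatives $\partial_i\Psi$ are invertible. Suppose that for each oriented edge $ij$ of $G$ there is a smooth $\rho_{ij}$ with
$$(\partial_i\Psi)^{-1}\partial_j\Psi=\rho_{ij}(x_i,x_j)\quad\text{on }L .$$
Then the following hold near $x^*$.
\begin{enumerate}
\item[(a)] If $G$ has a node of degree at least $3$, there are charts $\phi_i$, with $\phi_i(x_i^*)=0$, such that $\sum_{i\le n}\phi_i(x_i)$ is constant on $L$ if $N=n$, and is a function of $x_{n+1}$ on $L$ if $N=n+1$.
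\item[(b)] If $G$ contains the path $1,\dots,n$, the same holds for a product $\phi_1(x_1)\cdots\phi_n(x_n)$ of local diffeomorphisms into a Lie group, with $\phi_i(x_i^*)=1$.
\end{enumerate}
If the data depend smoothly on a parameter, then so do the $\phi_i$ and the group law, written in exponential coordinates.
\end{Proposition}

\begin{proof}
Any $N-1$ of the blocks $x_i$ are coordinates on $L$. In particular, any three vary freely on $L$. A tangent vector to $L$ supported on a single block is zero.

For an oriented edge $ji$, let $\fl_{ji}$ be the linear span of the vector fields $x_j\mapsto\rho_{ji}(x_j,x_i)a$ on a small ball around $x_j^*$, where $a\in\R^d$ and $x_i$ is near $x_i^*$. This space contains a frame.

\smallskip
\noindent\emph{Two edges at a node.}
Let $i\ne k$ be neighbors of $j$. Consider the vector field with $i$th block $a$ and $j$th block $-\rho_{ji}(x_j,x_i)a$, and the one with $k$th block $b$ and $j$th block $-\rho_{jk}(x_j,x_k)b$. Both are tangent to $L$, and so is their bracket. The bracket is supported on block $j$, where it equals $[\rho_{ji}(\cdot,x_i)a,\rho_{jk}(\cdot,x_k)b]$. It thus vanishes on $L$, and hence identically, because $(x_i,x_j,x_k)$ is free. So $\fl_{ji}$ and $\fl_{jk}$ commute.

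A vector field commuting with a frame is invariant under the flows of that frame, and is therefore determined by its value at one point. The centralizer of a frame thus has dimension at most $d$. It follows that $\fl_{ji}$ and $\fl_{jk}$ have dimension $d$ and are each other's centralizers. In particular, they are Lie algebras, and their bases are frames.

\smallskip
\noindent\emph{The two ends of an edge.}
Every edge $\{i,j\}$ has an end, say $j$, of degree at least $2$. Let the columns of $\Xi_j(x_j)$ be a basis of $\fl_{ji}$. Then
\begin{equation}\label{eq:Xi}
\rho_{ji}(x_j,x_i)=\Xi_j(x_j)\,\Xi_i(x_i)^{-1}
\end{equation}
for a smooth invertible matrix $\Xi_i$. As $\rho_{ij}=\rho_{ji}^{-1}$, the columns of $\Xi_i$ form a basis of $\fl_{ij}$. Define $\tau:\fl_{ji}\to\fl_{ij}$ by $\tau(\Xi_ja)=\Xi_ia$. For $\lambda\in\fl_{ji}$, the field $\lambda-\tau\lambda$, with its two terms placed in blocks $j$ and $i$, is tangent to $L$. Hence so is
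$$[\lambda-\tau\lambda,\lambda'-\tau\lambda']-\big([\lambda,\lambda']-\tau[\lambda,\lambda']\big)=[\tau\lambda,\tau\lambda']+\tau[\lambda,\lambda'].$$
This field is supported on block $i$, so it is zero. Thus $\tau$ is an anti-isomorphism of Lie algebras. Its inverse has the same properties, and we write $\tau$ for transport in either direction.

By the argument for Lemma~\ref{lem:kernel}(c), the fields $\lambda-\tau\lambda$ of the edges of a spanning tree span all tangent vectors to $L$ supported on $\{1,\dots,n\}$. It suffices to find a sum or product annihilated by these fields.

\smallskip
\noindent\emph{Proof of (a).}
Let $j$ have three neighbors $i,k,l$. The algebras $\fl_{ji}$ and $\fl_{jk}$ both equal the centralizer of $\fl_{jl}$, and they commute. So they are abelian. An abelian algebra spanned by a frame is its own centralizer. Hence, if one algebra at a node is abelian, all the algebras at that node coincide. Since $\tau$ preserves commutativity and $G$ is connected, every node carries a single abelian algebra. Choose a basis at one node and transport it by $\tau$ along a spanning tree. At node $i$ we obtain a commuting frame, which is the coordinate frame of a chart $\phi_i$ centered at $x_i^*$. The fields $\lambda-\tau\lambda$ of the tree annihilate $\sum_i\phi_i$.

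\smallskip
\noindent\emph{Proof of (b).}
Let $\cG$ be a Lie group with Lie algebra $\fl_{12}$. Write $a^L$ and $a^R$ for the left- and right-invariant fields with value $a$ at $1$, so that $[a^L,b^L]=[a,b]^L$ and $[a^R,b^R]=-[a,b]^R$. Choose $\phi_1$ identifying $\fl_{12}$ with the left-invariant fields. Suppose that $\phi_i$ identifies $\fl_{i,i+1}$ with the left-invariant fields. As $\tau$ is an anti-isomorphism, there is a local diffeomorphism $\phi_{i+1}$ taking $x_{i+1}^*$ to $1$ and each $\tau a^L$ to $a^R$. If $i+1<n$, it takes the centralizer $\fl_{i+1,i+2}$ to the left-invariant fields, and the induction continues. In the variables $g_i=\phi_i(x_i)$, the flow of $\lambda-\tau\lambda$ is
$$(g_i,g_{i+1})\mapsto(g_i\exp(ta),\ \exp(-ta)g_{i+1}),$$
which preserves $g_1\cdots g_n$.

\smallskip
\noindent\emph{Parameters.}
Take as the first frame the columns of some $\rho_{ji}(\cdot,x_i^*)$. The other frames are obtained from~\eqref{eq:Xi} and by matching values at base points, so they depend smoothly on the parameter. In exponential coordinates, $\phi_i^{-1}(a)$ is the time-one flow from $x_i^*$ of the field labelled by $a$, and the group law is the Baker--Campbell--Hausdorff series. Both are smooth in the parameter.
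\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:sharp}(a)}

A \emph{local equation} for $F$ at $s^*$ is a family of germs of smooth $\R^d$-valued maps $\psi_i$ at $(F(s^*),s_i^*)$, with $\partial_{x_i}\psi_i$ invertible and $\sum_i\psi_i(F(s),s_i)=0$. Differentiation gives
\begin{equation}\label{eq:J}
\partial_{s_i}\psi_i(F(s),s_i)=-J(s)\,\partial_{s_i}F(s),\qquad J(s):=\sum_k\partial_\theta\psi_k(F(s),s_k).
\end{equation}
So $J$ is invertible, and $F(s)$ is the locally unique root of~\eqref{eq:root}.

\begin{Proposition}\label{prop:local}
Let $F$ be smooth near a state $s^*$, with all $P_i$ invertible, and suppose that $F$ separates every node and every edge. If $G$ has a node of degree at least $3$, then $F$ has a local equation at $s^*$. If $G$ is a cycle with $n\ge4$, then $F$ is the locally unique root of an equation~\eqref{eq:product}.
\end{Proposition}

\begin{proof}
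Write $\eta_i=(y_i,z_i)$. By Lemma~\ref{lem:factor}, $P_i^{-1}\partial_{\eta_i}F=M_i(x_i,\eta_i,F(s))$ for a smooth $M_i$. Given $(\theta,s_i)$, put $\eta(t)=\eta_i+t(\eta_i^*-\eta_i)$, solve
\begin{equation}\label{eq:ode}
\dot x=-M_i(x,\eta(t),\theta)\,\dot\eta,\qquad x(0)=x_i,
\end{equation}
and set $u_i(\theta,s_i):=x(1)$. This map is smooth, and $u_i(\theta,(x_i,\eta_i^*))=x_i$.

Suppose that $F(s)=\theta$. Freeze the other agents, move $\eta_i$ along $\eta(t)$, and adjust $x_i$ by the implicit function theorem so that $F$ stays equal to $\theta$. The resulting curve solves~\eqref{eq:ode}. Thus replacing $s_i$ by $(u_i(\theta,s_i),\eta_i^*)$ does not change $F$. Doing this for each agent in turn, we obtain
$$f\big(u_1(\theta,s_1),\dots,u_n(\theta,s_n)\big)=\theta,\quad\text{where }f(x):=F\big((x_1,\eta_1^*),\dots,(x_n,\eta_n^*)\big).$$

By Lemma~\ref{lem:factor} applied to an edge, $(\partial_if)^{-1}\partial_jf$ is a smooth function of $(x_i,x_j,f(x))$. In both cases $n\ge4$, so Proposition~\ref{prop:group} applies to the level sets $\{f=\theta\}$, with $N=n$ and parameter $\theta$. As base point, take $x^*$ with its first block adjusted to lie on the level set. Let $\phi_i^\theta$ be the resulting maps, and put
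$$\psi_i(\theta,s_i):=\phi_i^\theta(u_i(\theta,s_i)).$$
Then $\partial_{x_i}\psi_i$ is invertible, and~\eqref{eq:root}, respectively~\eqref{eq:product}, holds at $\theta=F(s)$. For the product, uniqueness of the root follows by differentiating its logarithm as in~\eqref{eq:J}.
\end{proof}

Propositions~\ref{prop:sep} and~\ref{prop:local} prove Theorem~\ref{th:sharp}(a). For Theorem~\ref{th:main}, the local equations must still be patched together, since a rule may move the memory a long way even at rest.

\begin{proof}[Proof of Theorem~\ref{th:main}]
A $2$-connected graph that is not a cycle has a node of degree at least $3$. Hence $F$ has a local equation at each rest state $s^*$. Subtract $\psi_i(\theta,(\theta,0,z_i^*))$ from $\psi_i$; the subtracted terms sum to zero. Varying $z_i$ alone within $\cR$ now shows that (C1) holds locally. We consider only local equations satisfying (C1).

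\smallskip
\noindent\emph{Uniqueness up to a factor.}
Let $\psi$ and $\tilde\psi$ be two such equations at $s^*$. By~\eqref{eq:J}, $\partial_{s_i}\tilde\psi_i=\Gamma\,\partial_{s_i}\psi_i$ at $(F(s),s_i)$, where $\Gamma=\tilde JJ^{-1}$. Taking the $x_i$ columns shows that $\Gamma$ is a function of $(F,s_1)$, and also of $(F,s_2)$. As $(F,s_1,s_2)$ is a submersion, $\Gamma$ is a function of $F$ alone. Integrating in $s_i$ and using (C1), we get $\tilde\psi_i=\Gamma(\theta)\psi_i$.

\smallskip
\noindent\emph{Choice of the factor.}
Let $w_i(\theta,z_i)$ be the restriction of $\partial_{x_i}\psi_i$ to $\Delta_i$. By~\eqref{eq:J}, $Q_{ij}:=P_i^{-1}P_j$ equals $w_i^{-1}w_j$ on $\cR$ near $s^*$. As $s^*$ is arbitrary and the $Z_k$ are connected, $Q_{ij}$ is a function of $(\theta,z_i,z_j)$ on all of $\cR$. Fix $z_1^0\in Z_1$ and $z_2^0\in Z_2$, and define
$$W_j(\theta,z_j):=Q_{1j}(\theta,z_1^0,z_j)\ \ (j\ne1),\qquad W_1(\theta,z_1):=W_2(\theta,z_2^0)\,Q_{21}(\theta,z_2^0,z_1).$$
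The identities $Q_{ij}Q_{jk}=Q_{ik}$ give $Q_{ij}=W_i^{-1}W_j$, first for $i,j\ne1$, then for $i=1$ and $j\ge3$, and finally for $Q_{12}=Q_{13}Q_{32}$. Therefore $W_iw_i^{-1}$ is the same for all $i$, and so depends on $\theta$ only. Multiplying $\psi$ by this factor, we find that each rest state has exactly one local equation with $w_i=W_i$ for all $i$.

By uniqueness, this equation is also the one attached to all nearby rest states. Its $i$th germ is thus locally constant in $z_k^*$ for $k\ne i$, and hence independent of $z_k^*$. We obtain compatible germs at all points of $\Delta_i$. A partition of unity gives a smooth map $\psi_i$ near $\Delta_i$ with these germs. Conditions (C1) and (C2) hold, and $F$ is the root of~\eqref{eq:root} near every rest state.

\smallskip
\noindent\emph{Conservation.}
Let $e=\{i,j\}$ and $k\notin e$. Complete a given pair at rest to a rest state $s^*$ with value $\theta^*$. For $(\theta,s_i,s_j)$ near $(\theta^*,s_i^*,s_j^*)$, choose $x_k$ so that $F(s)=\theta$, leaving all other variables as in $s^*$. Then $T_es$ is near the rest state $T_es^*$, and $F(T_es)=\theta$. Both $s$ and $T_es$ satisfy~\eqref{eq:root}. Subtracting the two equations gives (C3).

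\smallskip
\noindent\emph{The converse.}
Consider a stable algorithm with a conservation law, a rest state $s^*$ with value $\theta^*$, and its compact set $\cK$. By (C2), there is a closed ball $\Theta$ around $\theta^*$ in which~\eqref{eq:root} has a unique root for $s$ near $s^*$, and this root is smooth in $s$. Shrink $\Theta$ and choose a compact neighborhood $\cN$ of $\cK$ so that (C3) holds on $\Theta\times\cN$ and all estimates in $\cN$ lie in $\Theta$. A trajectory that starts close enough to $s^*$ and follows a spanning sequence stays in $\cN$, and its estimates tend to some $\theta_\infty\in\Theta$. The sum $\sum_i\psi_i(\theta_\infty,s_i(t))$ is constant by (C3). It tends to zero by (C1) and compactness. So $\theta_\infty$ is the root of~\eqref{eq:root} at $s(0)$.
\end{proof}

\begin{Remark}\normalfont
The proof of necessity uses Definition~\ref{def:oi} only through the smoothness of $F$ and Lemma~\ref{lem:inv}. It therefore also applies if the edges are drawn independently and uniformly at random and the limit equals $F(s(0))$ almost surely, since every finite prefix has positive probability. Moreover, after clearing denominators, \eqref{eq:sep} is a system of polynomial identities in $dF$ and $d^2F$. Hence, if $F$ in Theorem~\ref{th:main} is real-analytic on a connected open set containing $\cR$, then Proposition~\ref{prop:local} gives a local equation at every state of that set where the $P_i$ are invertible, however far from consensus.
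\end{Remark}

\subsection{Proofs of Theorems~\ref{th:sharp}(b) and~\ref{th:compute}}

Our constructions are perturbations of pairwise averaging. Their convergence follows from a known potential, the sum of all pairwise distances (used, for example, in~\cite{BRRY}).

\begin{Lemma}\label{lem:conv}
Consider smooth rules $T_e$ without buffers, defined near the origin. Suppose that each $T_e$ sets both estimates to a common value $m_e$, fixes every pair with $x_i=x_j$, and satisfies $\partial_{x_i}m_e(0)=\partial_{x_j}m_e(0)=\frac12\Id$. If $O$ and the $Z_i$ are small enough balls around $0$, the rules form a stable gossip algorithm. If a smooth map $F$ near the origin is invariant under all the rules and equals $\theta$ at rest states with value $\theta$, then the algorithm computes $F$.
\end{Lemma}

\begin{proof}
Here $\Pi_e=T_e$ is a retraction onto $\cR_e$, so (A1)--(A3) hold. Near the origin, for some constant $c$,
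$$\Big|m_e-\frac{x_i+x_j}2\Big|\le\frac{|x_i-x_j|}{4n},\qquad|T_es-s|\le c\,|x_i-x_j| .$$
Let $\mathcal V(s):=\sum_{k<l}|x_k-x_l|$. By the triangle inequality, replacing $x_i$ and $x_j$ by their midpoint lowers $\mathcal V$ by at least $|x_i-x_j|$. Moving both from the midpoint to $m_e$ raises it by at most $\frac12|x_i-x_j|$. Hence a trajectory has length at most $2c\,\mathcal V(s(0))$ for as long as these estimates apply. This bound tends to zero as $s(0)$ approaches a rest state, so a trajectory starting close to that state stays close and converges. In the limit, the estimates agree across each edge used infinitely often. For a spanning sequence the limit is thus a rest state, and its value is $F(s(0))$ by invariance and continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(b)]
If a stable algorithm has a conservation law, then its limit $F$ is the root of~\eqref{eq:root}, by the converse in Theorem~\ref{th:main}. Equation~\eqref{eq:J} then holds with $J$ invertible, and gives
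\begin{equation}\label{eq:test}
P_i^{-1}\partial_{s_j}F=\big(\partial_{x_i}\psi_i(F,s_i)\big)^{-1}\partial_{s_j}\psi_j(F,s_j)\quad\text{for all }i,j .
\end{equation}
We construct algorithms that violate~\eqref{eq:test}.

\smallskip
\noindent\emph{Case 1: $G$ has a cut node $v$.}
Split $V\setminus\{v\}$ into nonempty sets $A$ and $B$ with no edge between them. Take $d=1$, and give $v$ alone a scalar memory $z$. On an edge $\{v,b\}$ with $b\in B$, let $t$ be the small solution of
$$x_v+t+(z+t)^2-z^2=x_b-t,$$
set both estimates to $x_b-t$, and replace $z$ by $z+t$. On all other edges, average the two estimates. With $\sigma:=\sum_{b\in B}(x_b-\theta)$, every rule preserves $z+\sigma$ and $\sum_ix_i-z^2$. It therefore preserves the small root $\theta=F(s)$ of
$$\sum_i(x_i-\theta)+(z+\sigma)^2-z^2=0 .$$
By Lemma~\ref{lem:conv}, the algorithm is stable and computes $F$. We have $P_v^{-1}\partial_zF=2\sigma$. Keeping $s_v=0$ and $F=0$, we can vary $\sigma$ by changing an estimate in $B$ and compensating with one in $A$. This contradicts~\eqref{eq:test} with $i=j=v$.

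\smallskip
\noindent\emph{Case 2: $G$ is the cycle $1,\dots,n,1$.}
Give $\R^2\times\R$ the Heisenberg product
$$(a,c)(a',c')=(a+a',\ c+c'+a\wedge a'),$$
where $a\wedge a'=\det(a,a')$. Its identity $1$ is the origin. Let $x_i=(a_i,c_i)$ and $z_i\in\R^2$. For $j=i+1$ modulo $n$, put $\bar a=(a_i+a_j)/2$ and $\delta=(a_i-a_j)/2$. The rule sets both estimates to
$$\Big(\bar a,\ \tfrac12\big(c_i+c_j+(z_i-z_j)\wedge\delta\big)\Big)$$
and adds $\delta$ to both $z_i$ and $z_j$. For $\theta=(\alpha,\beta)$, let
$$\chi_i:=\big(a_i-\alpha,\ c_i-\beta+z_i\wedge(a_i-\alpha)\big).$$
With $b=\bar a-\alpha$, we compute
$$\chi_i\chi_j=\big(2b,\ c_i+c_j+(z_i-z_j)\wedge\delta-2\beta+(z_i+z_j+2\delta)\wedge b\big),$$
which the rule leaves unchanged. The equation $\chi_1\cdots\chi_n=1$ is unaffected by cyclic rotation of its factors, so all $n$ rules preserve it. Its derivative in $\theta$ at the origin is $-n\,\Id$. By Lemma~\ref{lem:conv}, the algorithm is stable and computes its small root $F$.

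When all $z_i=0$, the level set $F=0$ is $x_1\cdots x_n=1$. At its points $(x_1,1,x_1^{-1},1,\dots,1)$, the columns of $P_1^{-1}P_2$, viewed as vector fields in $x_1$, form a left-invariant frame of the Heisenberg group. They do not all commute. By~\eqref{eq:test}, however, they would be constant linear combinations of the coordinate fields of the chart $x_1\mapsto\psi_1(0,(x_1,0))$, and would commute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compute}]
For necessity, apply Theorem~\ref{th:main} and put $h_i(\theta,\xi_i)=\psi_i(\theta,\iota_i(\xi_i))$.

For sufficiency, translate so that $\hat\theta(0)=0$. Multiply all the $h_i$ by one invertible matrix so that $\sum_i\partial_\theta h_i(0,0)=n\,\Id$. Then add to $h_i$ the function $-h_i(0,0)+(\Id-\partial_\theta h_i(0,0))\theta$. These corrections sum to zero, so we may assume that $h_i(0,0)=0$ and $\partial_\theta h_i(0,0)=\Id$.

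We now use the equalizing rule of~\cite{lu}. The memory stays constant, and a gossiping pair adopts the small solution $m$ of
$$h_i(m,z_i)+h_j(m,z_j)=h_i(x_i,z_i)+h_j(x_j,z_j).$$
By Lemma~\ref{lem:conv}, this algorithm computes the root of $\sum_ih_i(\theta,z_i)=\sum_ih_i(x_i,z_i)$. Let the encoder set $z_i=\xi_i$ and take for $x_i$ the small root of $h_i(x_i,\xi_i)=0$. The limit is then $\hat\theta(\xi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Differentiating~\eqref{eq:Z} gives $\partial_{\xi_i}g=\ell\,\partial_{\xi_i}h_i(\hat\theta,\xi_i)$, where $\ell:=-do(\hat\theta)\,(\sum_k\partial_\theta h_k)^{-1}$ is a row vector of length $d$. So $\partial_{\xi_I}g$ depends on $\xi_{V\setminus I}$ only through $(\hat\theta,\ell)\in\R^{2d}$, which proves the rank bound.

For the example, let $k=\lfloor n/2\rfloor$ and $I=\{1,\dots,k\}$. Take small distinct $\xi_1,\dots,\xi_k$, and set $\xi_{k+j}=\xi_j$ for $j\le k$. Then
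$$\frac{\partial^2g}{\partial\xi_i\,\partial\xi_{k+j}}=\sum_{p\ge0}\frac{p+1}{p!}\,\xi_i^p\xi_j^p\qquad(1\le i,j\le k).$$
This matrix is positive definite because the Vandermonde matrix is invertible. Hence $k\le2d$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:memoryless} and~\ref{th:manifold}}

\begin{proof}[Proof of Theorem~\ref{th:memoryless}]
Let a memoryless algorithm compute $F$, and work near a rest state. Differentiating $F=F\circ\Pi_e$ gives $P_i^{-1}P_j=r_{ij}(x_i,x_j)$ on each edge. So Proposition~\ref{prop:group} applies with $N=n+1$ and $\Psi=F(x_1,\dots,x_n)-x_{n+1}$.

If $G$ has a node of degree at least $3$, we obtain $\sum_i\phi_i(x_i)=\Phi(F(x))$ for some smooth $\Phi$. Otherwise $G$ is a path or a cycle, and we obtain $g_1\cdots g_n=\Phi(F(x))$ with $g_i=\phi_i(x_i)$ in a Lie group. Restricting to rest states identifies $\Phi$ with the sum or product of the $\phi_i$. Differentiating in $x_1$ shows that $\Phi$ is a local diffeomorphism.

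This proves the formula for paths. Every Lie group occurs: near its identity, let agents $i$ and $i+1$ both adopt $(x_ix_{i+1})^{1/2}$. By Lemma~\ref{lem:conv}, applied in exponential coordinates, this algorithm computes $(x_1\cdots x_n)^{1/n}$.

If $G$ is a cycle, the vector with first block $a^L$ and last block $-b^R$ lies in $\ker dF$ exactly when $a=\mathrm{Ad}_{g_2\cdots g_{n-1}}b$. Since $\{1,n\}$ is an edge, this condition depends on $x_1$ and $x_n$ only. Hence $\mathrm{Ad}$ is constant near the identity, and the Lie algebra is abelian. Taking logarithms turns the product into a sum.

Now suppose that $G$ is not a path. We have shown, without using stability, that (i) implies
\begin{equation}\label{eq:rfactor}
r_{ij}(a,b)=d\phi_i(a)^{-1}d\phi_j(b)
\end{equation}
for charts $\phi_i$ whose sum is a chart. Conditions (H1) and (H2) follow at once, and $\sum_iq_i=d\phi_1^{-1}d\Phi$ gives (H3). So (i) implies (ii).

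Assume (ii), and fix $\theta$. By (H1), the product of the matrices $r$ along a labelled walk from $(1,\theta)$ to $(j,b)$ depends only on $(j,b)$. Call it $\omega_j(b)$. It is smooth in $b$, and $r_{ij}(a,b)=\omega_i(a)^{-1}\omega_j(b)$. By (H2), $\omega_j=d\phi_j$ for a chart $\phi_j$. By (H3), $\Phi$ is a chart. The submersions $\phi_i(x_i)+\phi_j(x_j)$ and $m_e$ have the same kernel, so the former is locally a function of the latter. Since $m_e\circ T_e=m_e$, we obtain (iii).

Finally, assume (iii). The proof of the converse in Theorem~\ref{th:main}, applied at each rest state with $\psi_i=\phi_i(x_i)-\phi_i(\theta)$, gives (i) and the formula for $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:manifold}]
Suppose that an order-independent memoryless algorithm exists. The proof of Lemma~\ref{lem:inv} is valid on $M$, and the derivation of~\eqref{eq:rfactor} from it is local. So near each point of $M$ there are charts $\phi_i$ satisfying~\eqref{eq:rfactor} whose sum $\Phi$ is a chart. Near a point of the overlap with a second such family $\tilde\phi_i$, every edge satisfies
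$$d\tilde\phi_i(a)\,d\phi_i(a)^{-1}=d\tilde\phi_j(b)\,d\phi_j(b)^{-1}.$$
Since $a$ and $b$ are independent and $G$ is connected, all these matrices equal one constant matrix $\Gamma$. Then $d\tilde\Phi=\Gamma\,d\Phi$, so the charts $\Phi$ form an affine atlas.

Conversely, arithmetic means commute with affine maps. On an affine manifold, the mean of two nearby points and the mean of $n$ nearby points are therefore well defined near the respective diagonals. By Lemma~\ref{lem:conv}, applied in affine charts, the midpoint rule computes the mean.

A simply connected affine manifold admits a local diffeomorphism to $\R^d$, obtained by continuing an affine chart along paths. Its image is open and nonempty, so the manifold is not compact. Applying this to the universal cover of $M$ proves the last claim.
\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that conservation of mass is necessary for order-independent gossip, and we have determined the graphs on which this is so. On those graphs, the result identifies the computable functions and the number of consensus variables that each requires. Without memory, order independence reduces to a holonomy condition on the rules and forces an affine structure on the state space, unless the graph is a path.

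The theorems concern smooth, time-invariant rules that are order-independent from all initial states near consensus. They do not cover algorithms that rely on a special initialization or on diminishing step sizes, such as the U-statistic estimators of~\cite{colin}, or nonsmooth rules such as maximum consensus. It remains open whether a form of conservation is necessary in those settings, and what the general normal form is on graphs with cut nodes.

\begin{thebibliography}{99}
\small
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In \emph{Proc. IEEE FOCS}, 2003.
\bibitem{benezit} F. B\'en\'ezit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli. Weighted gossip: Distributed averaging using non-doubly stochastic matrices. In \emph{Proc. IEEE ISIT}, 2010.
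\bibitem{lu} J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow. Gossip algorithms for convex consensus optimization over networks. arXiv:1002.2283.
\bibitem{CBL} X. Chen, M.-A. Belabbas, and J. Liu. Gossip over holonomic graphs. arXiv:2102.08853.
\bibitem{BC} M.-A. Belabbas and X. Chen. Triangulated Laman graphs, local stochastic matrices, and limits of their products. arXiv:2011.00746.
\bibitem{BBB} E. Bayram, M.-A. Belabbas, and T. Ba\c{s}ar. Vector-valued gossip over $w$-holonomic networks. arXiv:2311.04455.
\bibitem{BB} E. Bayram and M.-A. Belabbas. Constructing stochastic matrices for weighted averaging in gossip networks. arXiv:2502.19821.
\bibitem{bauso} D. Bauso, L. Giarr\'e, and R. Pesenti. Non-linear protocols for optimal distributed consensus in networks of dynamic agents. \emph{Systems Control Lett.}, 55, 2006.
\bibitem{cortes} J. Cort\'es. Distributed algorithms for reaching consensus on general functions. \emph{Automatica}, 44, 2008.
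\bibitem{angluin} D. Angluin, J. Aspnes, D. Eisenstat, and E. Ruppert. The computational power of population protocols. \emph{Distributed Computing}, 20, 2007.
\bibitem{HOT} J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Distributed anonymous discrete function computation. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{leontief} W. Leontief. Introduction to a theory of the internal structure of functional relationships. \emph{Econometrica}, 15, 1947.
\bibitem{gorman} W. M. Gorman. The structure of utility functions. \emph{Rev. Econom. Stud.}, 35, 1968.
\bibitem{BDS} C. Blackorby, R. Davidson, and W. Schworm. Implicit separability: Characterisation and implications for consumer demands. \emph{J. Econom. Theory}, 55, 1991.
\bibitem{ABH} J. Acz\'el, V. D. Belousov, and M. Hossz\'u. Generalized associativity and bisymmetry on quasigroups. \emph{Acta Math. Acad. Sci. Hungar.}, 11, 1960.
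\bibitem{zaslavsky} T. Zaslavsky. Associativity in multary quasigroups: The way of biased expansions. arXiv:math/0411268.
\bibitem{cai} K. Cai and H. Ishii. Average consensus on general strongly connected digraphs. \emph{Automatica}, 48, 2012.
\bibitem{sarlette} A. Sarlette and R. Sepulchre. Consensus optimization on manifolds. arXiv:0811.4275.
\bibitem{tron} R. Tron, B. Afsari, and R. Vidal. Riemannian consensus for manifolds with bounded curvature. arXiv:1202.0030.
\bibitem{olver} P. J. Olver. \emph{Equivalence, Invariants, and Symmetry}. Cambridge University Press, 1995.
\bibitem{BRRY} M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. \emph{SIAM J. Comput.}, 43, 2014.
\bibitem{colin} I. Colin, A. Bellet, J. Salmon, and S. Cl\'emen\c{c}on. Extending gossip algorithms to distributed estimation of U-statistics. In \emph{Advances in Neural Information Processing Systems}, 2015.
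\end{thebibliography}

\end{document}
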